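# A Square-Root Law for Feedback in Fractional Online Allocation and Ad-Auctions of Bounded Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms with predictions usually treat their oracle as fixed. Kevi and Nguyễn proposed systems in which the algorithm also gives feedback to the oracle. We determine how much feedback is needed to approach the best online algorithm in fractional Ad-Auctions, when each item has at most $d$ bidders, bids lie in $[0,1]$, and the input follows an arbitrary finite distribution. In each round, the algorithm chooses training labels and the oracle returns their conditional expectations, with uniformly inverse-polynomial error.

We show that $O(\sqrt{d/\varepsilon}+\log^4(N/\varepsilon))$ rounds bring the revenue loss down to $\varepsilon(V+1)$, where $N$ is the instance size and $V$ is the expected sum of the highest bids. For Online Bounded Allocation, an additional factor $O(\sqrt{\log(1/\varepsilon)})$ in the rounds lets us replace $V$ by the optimal online revenue. Conversely, $\Omega(\varepsilon^{-1/2}/\log(1/\varepsilon))$ rounds are necessary for any choice of labels, already with $d=2$ and $O(1/\varepsilon)$ items.

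The same exponent governs the standard simulator model. For fixed $d\ge2$ and inputs of length polynomial in $1/\varepsilon$, the optimal number of simulator calls is $\exp(\tilde\Theta(\varepsilon^{-1/2}))$.

## 1 Introduction

Online matching is the basic model of advertising markets. Items arrive one at a time, and each must be sold immediately to buyers with limited budgets. In the worst case, the best competitive ratio for the fractional problem is $1-1/e$ (Mehta et al., 2007; Buchbinder et al., 2007). A platform, however, runs the same market every day and can train predictors on its records.

Kevi and Nguyễn (2023) designed algorithms for Online Bounded Allocation and Ad-Auctions that receive a predicted buyer for each item. Their guarantees are relative to the revenue of the predictions, which leaves open how good those predictions can be made. Their paper ends by suggesting that the algorithm and the oracle could improve through interaction. We study this question quantitatively: how many rounds of interaction are needed to be nearly as good as an online algorithm that knows the distribution of the market?

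### 1.1 Model and Problems

**Online Ad-Auctions.** There are $n$ buyers with budgets $B_i$, and $m$ items. Item $j$ arrives with bids $b_{ij}\in[0,1]$. The set $S_j=\{i:b_{ij}>0\}$ has size at most $d$. The algorithm irrevocably chooses fractions $x_{ij}\ge0$ with $\sum_i x_{ij}\le1$. Its revenue is $\sum_i\min\{B_i,\sum_j b_{ij}x_{ij}\}$. Any excess over a budget can be discarded online. We write $b_j=\max_i b_{ij}$.

**Online Bounded Allocation.** This is the special case in which $b_{ij}=b_j$ for all $i\in S_j$.

**Markets.** Item $j$ comes with a record $\omega_j$ that contains its bids and possibly other features. A *market* is any distribution with finite support $\Omega$ over *days* $(\omega_1,\dots,\omega_m)$. No independence is assumed. A *history* is a prefix of a day. Let $\mathrm{ONL}$ be the largest expected revenue of an online algorithm that knows the market and sees the history. For $0<\varepsilon\le1/2$, put

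$$V=\mathbb E\sum_j b_j,\qquad N=(d+1)m+2n,\qquad \Lambda=\log\frac{N+\log|\Omega|}{\varepsilon}.$$

**Algorithms with feedback.** The algorithm sees bids and predictions, while only the oracle sees the other features. In round $r$, the algorithm specifies a vector-valued *label* $Y^r_j$ for every $j$. A label is any function of the *log* of the day, which consists of the bids of all $m$ items and all predictions from earlier rounds. The oracle is trained on these labels and provides

$$\mathrm{pred}^r(j)=\mathbb E[Y_j^r\mid\omega_1,\dots,\omega_j].$$

The oracle is *$\zeta$-accurate* if it instead provides any function of the history that is within $\zeta$ of this value, in every coordinate and at every history. After $k$ rounds, the algorithm is run online. It receives $\mathrm{pred}^1(j),\dots,\mathrm{pred}^k(j)$ together with item $j$.

For example, training a predictor on the best matching in hindsight uses one round.

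**Algorithms with a simulator.** Here the algorithm sees the records and knows $\Lambda$, but does not know the market. A *call* takes a history and returns a random day conditioned on that history. This is the access model of Cetin et al. (2025).

### 1.2 Our Approach and Contributions

A natural use of feedback is to perform one gradient step per round on the linear program whose value is $\mathrm{ONL}$. The objective is not smooth, so the standard analysis needs on the order of $1/\varepsilon$ steps even with acceleration (Nesterov, 2005). We show that at bounded degree the correct exponent is $1/2$.

In Section 2, we obtain expected revenue $\mathrm{ONL}-\varepsilon(V+1)$ for Ad-Auctions. The algorithm uses $O(\sqrt{d/\varepsilon}+\log^4(N/\varepsilon))$ rounds with an oracle of accuracy $(\varepsilon/N)^{O(1)}$. Alternatively, it uses $\exp(O(\sqrt{d/\varepsilon}\,\Lambda+\Lambda^8))$ simulator calls. In Section 3, we obtain $(1-\varepsilon)\mathrm{ONL}-\varepsilon$ for Bounded Allocation, with $d$ replaced by $d\log(1/\varepsilon)$ in both bounds.

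In Section 4, we prove that either guarantee requires $\Omega(\varepsilon^{-1/2}/\log(1/\varepsilon))$ rounds, and a number of simulator calls exponential in this quantity. These bounds hold with $d=2$ and $N+\log|\Omega|=O(1/\varepsilon)$. Thus, for fixed $d\ge2$ and $N+\log|\Omega|$ polynomial in $1/\varepsilon$, the optimal number of rounds is $\tilde\Theta(\varepsilon^{-1/2})$ and the optimal number of calls is $\exp(\tilde\Theta(\varepsilon^{-1/2}))$.

The upper bound has two ingredients.

1. Polylogarithmically many rounds solve any polynomially conditioned online least-squares problem. This lets us enforce the linear equations of the allocation program almost exactly, so that only nonnegativity can fail.
2. A violation of nonnegativity of size $u$ shrinks to $(u-X)^+\le u^2/(4X)$ when we add a positive solution $X$. We therefore measure errors in a norm weighted by $1/X$, where $X$ is the previous solution. An error of order $1/k$ after $k$ steps then costs only order $1/k^2$.

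The result can be combined with worst-case guarantees. For every $R\in[0,1-1/e]$, Lindermayr et al. (2026) give an algorithm for fractional Ad-Auctions that earns at least $R$ times the offline optimum and at least $1+R+\ln(1-R)$ times the revenue of a feasible fractional prediction. Our allocation can serve as that prediction.

### 1.3 Related work

Tradeoffs between consistency and robustness for a fixed oracle were studied by Mahdian et al. (2012), Kevi and Nguyễn (2023), Choo et al. (2025) and Lindermayr et al. (2026). Kesselheim et al. (2026) derive competitive algorithms under correlated priors by following the posterior of the offline optimum. The best online algorithm was studied as a benchmark for matching by Papadimitriou et al. (2021), with independent arrivals.

The closest work concerns arbitrary correlations. Goldberg and Chen (2018) trade accuracy against the depth of nested conditional expectations in optimal stopping. Cetin et al. (2025) treat online packing and allocation with sparse columns, using recursive gradient methods. They obtain loss $\varepsilon m$ with $(1/\varepsilon)^{\mathrm{poly}(1/\varepsilon)}$ calls per decision. Their bound is independent of the horizon and ours is not. Our contribution is the optimal exponent of $1/\varepsilon$ at bounded degree and polynomial size.

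Several of our tools have classical sources. The factorization step adapts Wilson's (1972) Newton iteration and uses the logarithmic bound on triangular truncation (Kwapień and Pełczyński, 1970). The inner loop is Douglas–Rachford splitting (Lions and Mercier, 1979), which also underlies progressive hedging (Rockafellar and Wets, 1991). Keeping one diagonal metric for a whole phase is similar in spirit to Bubeck et al. (2018). The hierarchy of nested predictions goes back to Hoover and Keisler (1984). Our branching estimator follows the idea of Aldous and Vazirani (1994).

## 2 An Algorithm with Feedback for Ad-Auctions

**Formulation.** Let $W_i=\sum_jb_{ij}$ and $B_i'=\min\{B_i,W_i\}$. Replacing $B_i$ by $B_i'$ does not change the revenue of any allocation. Item $j$ has a variable $y_{ij}$, representing $b_jx_{ij}$, for each $i\in S_j$, and a variable $y_{0j}$ for its unsold part. We pad these with unused variables so that each item has exactly $d+1$. Buyer $i$ has a shortfall $s_i$ and an overflow $o_i$, both attached to the last item. The program is

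$$\min\ \mathbb E\sum_i s_i\quad\text{subject to}\quad\sum_{i\in S_j\cup\{0\}}y_{ij}=b_j\ \ \forall j,\qquad \sum_{j:i\in S_j}\frac{b_{ij}}{b_j}y_{ij}+s_i-o_i=B_i'\ \ \forall i,$$

with all variables nonnegative.

List the $N$ variables in order of arrival as a vector $y$. Write the equations as $Ay=\beta$ and the cost as $c^\top y$. Let $\mathcal F_t$ be generated by the history up to the item of variable $t$. A random vector is *adapted* if its $t$-th coordinate is $\mathcal F_t$-measurable for all $t$. We use $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $\ell_1$ norms on a single day.

Let $y^*$ represent an optimal online algorithm, with $s_io_i=0$ and unused variables equal to zero. Define

$$\Phi(y)=\mathbb E\big[c^\top y+|Ay-\beta|_1\big],\qquad \Delta(y)=\Phi(y)-\Phi(y^*).$$

The function $\Phi$ is convex and satisfies $|\Phi(y)-\Phi(y')|\le2\,\mathbb E|y-y'|_1$.

Give each variable a scale: $a_t=b_j+1/N$ for the $d+1$ variables of item $j$, and $a_t=W_i+1/N$ for those of buyer $i$. Then $a$ is adapted, and

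$$0\le y_t^*\le a_t,\qquad 1/N\le a_t\le N,\qquad 1\le M:=\mathbb E\sum_ta_t\le4dV+1.$$

**Algorithm.** Set

$$K=29\sqrt{d/\varepsilon},\qquad\kappa=(NK)^4,\qquad\zeta=\kappa^{-4}.$$

Operations on vectors are coordinatewise, and a vector that multiplies a matrix is read as a diagonal matrix. The procedures Factor and Solve are given in Lemma 3. They are the only steps that use the oracle.

---

**Algorithm 1.** Allocation with feedback.

Start with $X=a$ and $k=10$. While $k<K$, perform the following *phase*.

*Stage 1.* Set $\mu=\min\{X,a\}$ and $H=I+Nk^3\mu^{1/2}A^\top A\mu^{1/2}$. Run $\mathrm{Factor}(H)$ and set $v_0=0$.

*Stage 2.* For $r=1,\dots,k$:

1. Set $g=\mu^{-1/2}v_{r-1}+\mu^{1/2}(Nk^3A^\top\beta-\frac k2c)$ and $z_r=\mu^{1/2}\,\mathrm{Solve}(g)$.
2. Let $q_r$ be the positive solution of $q_r-\dfrac{4a\mu}{kq_r}=2z_r-v_{r-1}$.
3. Let $v_r$ be $v_{r-1}+q_r-z_r$, clipped to $[-N(k+1),N(k+1)]$.

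*Stage 3.* Let $\bar z$ and $\bar q$ be the averages of the $z_r$ and the $q_r$. Replace $X$ by
$$X'=\tfrac12\max\{X+\bar z,\ \bar q\}+\frac1{Nk^2},$$
and then replace $k$ by $\lfloor6k/5\rfloor$.

Finally, sell the fractions $x_{ij}=X_{ij}/\max\{b_j,\sum_{i'\in S_j}X_{i'j}\}$ for $i\in S_j$.

---

The quantities $H$ and $g$ depend on the whole log, but they are used only in labels. Coordinate $t$ of $X$, $\mu$, $z_r$, $q_r$ and $v_r$ can be computed when its item arrives. We always have $1/(NK^2)\le\mu_t\le N$. Together with $\|A\|_F^2\le2N$ and $|\beta|\le N^{3/2}$, this gives

$$I\preceq H\preceq\kappa I,\qquad |g|\le\kappa,\qquad|\mu^{-1/2}y^*|\le\kappa.\tag{1}$$

**Analysis.** We first relate $\Delta$ to revenue, then construct the solver, and finally analyze a phase.

**Lemma 1.** *For every adapted $X\ge0$, the last step of Algorithm 1 earns at least $\mathrm{ONL}-\Delta(X)$ in expectation. In particular, $\Delta(X)\ge0$.*

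*Proof.* Before normalization, the load of buyer $i$ is $\sum_j(b_{ij}/b_j)X_{ij}$. The minimum of this load and $B_i'$ is at least $B_i'-s_i$ minus the absolute residual of the buyer's equation. Normalizing item $j$ lowers the total load by at most $(\sum_{i\in S_j}X_{ij}-b_j)^+$, which is at most the absolute residual of the item's equation. The expected revenue is therefore at least $\mathbb E\sum_iB_i'-\Phi(X)$.

The first claim follows from $\Phi(y^*)=\mathbb E\sum_iB_i'-\mathrm{ONL}$. The second holds because no adapted allocation earns more than $\mathrm{ONL}$. ∎

Let $\mathcal H$ be the space of adapted vectors, with norm $\|x\|^2=\mathbb E|x|^2$. The orthogonal projection onto $\mathcal H$ is $(Px)_t=\mathbb E[x_t\mid\mathcal F_t]$. Call a random matrix *causal* if it is lower triangular and its row $t$ is $\mathcal F_t$-measurable for all $t$. Causal matrices act on $\mathcal H$, and a star denotes the adjoint there. A causal matrix $R$ is an *$\eta$-factor* of $H$ if

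$$(1+\eta)^{-1}\,\mathbb E[x^\top Hx]\le\|Rx\|^2\le(1+\eta)\,\mathbb E[x^\top Hx]\qquad\forall x\in\mathcal H.$$

Suppose that $I\preceq H\preceq\kappa I$ and $\eta\le1$. Then $R$ is an injective block triangular operator on a finite-dimensional space, so its diagonal entries never vanish. Hence $L=R^{-1}$ is causal. As operators on $\mathcal H$, they satisfy $\|L\|\le\sqrt2$ and $\|R\|\le\sqrt{2\kappa}$.

Let $\mathrm{tri}$ keep the strictly lower triangle of a matrix and half of its diagonal. Put $\ell=\lceil\log_2N\rceil+1$ and $\eta_0=1/(8\ell^2)$. A *Newton round* uses the lower triangular label

$$Y=\big(I+\mathrm{tri}(L^\top HL-I)\big)R,\tag{2}$$

where the entries $Y_{ts}$ with $s\le t$ are predicted at the item of variable $t$. The predictions form a causal matrix $R'$.

**Lemma 2.** *Suppose that $I\preceq H\preceq\kappa I$, that $R$ is an $\eta$-factor of $H$ with $\eta\le\eta_0$, and that the oracle is $\zeta$-accurate. Then $R'$ is an $(\eta/4+3N\zeta)$-factor of $H$.*

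*Proof.* The operator $\mathcal E=P(L^\top HL-I)$ on $\mathcal H$ is self-adjoint, and $\|\mathcal E\|\le\eta$. For $s\le t$, its block $(t,s)$ is multiplication by $\mathbb E[(L^\top HL-I)_{ts}\mid\mathcal F_t]$. Let $T$ be the causal matrix obtained by applying $\mathrm{tri}$ to these blocks, so that $\mathcal E=T+T^*$.

Recursive bisection splits the strictly lower triangle into $\lceil\log_2N\rceil$ families of rectangles. Within one family, the rectangles have disjoint rows and disjoint columns, so the family has operator norm at most $\|\mathcal E\|$. The same holds for the diagonal. Thus $\|T\|\le\ell\eta$.

The first $t$ rows of $R$ are $\mathcal F_t$-measurable, so the exact prediction of (2) is $R^+=(I+T)R$. For $x\in\mathcal H$,

$$\|R^+x\|^2=\langle Rx,(I+\mathcal E)Rx\rangle+\|TRx\|^2=\mathbb E[x^\top Hx]+\|TRx\|^2.$$

The last term is at most $\ell^2\eta^2(1+\eta)\,\mathbb E[x^\top Hx]\le(\eta/4)\,\mathbb E[x^\top Hx]$. Finally,
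$$\|(R'-R^+)x\|\le N\zeta\|x\|\le N\zeta\,\mathbb E[x^\top Hx]^{1/2},$$
which proves the claim. ∎

**Lemma 3.** *Let $H$ be a symmetric matrix determined by the log, with $I\preceq H\preceq\kappa I$, and let the oracle be $\zeta$-accurate. There is a procedure $\mathrm{Factor}(H)$ using $O(\log^2N\log\kappa)$ rounds with the following property. Afterwards, for any $g$ determined by the current log with $|g|\le\kappa$, one more round yields a vector $\xi=\mathrm{Solve}(g)$ that is computable online and satisfies $\|P(H\xi-g)\|\le\kappa^{-2}$.*

*Proof.* Let $H_\lambda=I+\lambda(H-I)$. For $\lambda=\eta_0/\kappa$, the matrix $R=I$ is an $\eta_0$-factor of $H_\lambda$. By Lemma 2, one Newton round turns an $\eta_0$-factor into an $(\eta_0/3)$-factor. This is still an $\eta_0$-factor after we replace $\lambda$ by $\min\{1,(1+\eta_0/2)\lambda\}$. We thus reach $\lambda=1$ in $O(\log^2N\log\kappa)$ rounds. Another $O(\log\kappa)$ Newton rounds give a $5N\zeta$-factor $R$ of $H$.

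To solve, use the label $L^\top g$. Its prediction is $p=L^*Pg+\delta$, where $\delta\in\mathcal H$ and $\|\delta\|\le\sqrt N\zeta$. Set $\xi=Lp$, which can be computed online by forward substitution. Then

$$P(H\xi-g)=R^*\big(\mathcal EL^*Pg+(I+\mathcal E)\delta\big).$$

The norm of this vector is at most $\sqrt{2\kappa}\,(5\sqrt2N\kappa+2\sqrt N)\zeta\le\kappa^{-2}$. ∎

The metric $1/\mu$ is useful only if $X$ is not too small on the coordinates used by $y^*$. We track this through

$$D(X)=\mathbb E\sum_t\frac{a_ty_t^*}{X_t},\qquad\Psi_k(X)=k^2\Delta(X)+2D(X).$$

The function $D$ is convex on positive vectors.

**Lemma 4.** *With a $\zeta$-accurate oracle, a phase of length $k$ gives $\Psi_k(X')\le\frac12\Psi_k(X)+8M$.*

*Proof.* On $\mathcal H$, use the inner product $\langle x,x'\rangle_\mu=\mathbb E\sum_tx_tx_t'/\mu_t$ and the convex function

$$f(z)=\frac k2\,\mathbb E\big[c^\top z+Nk^2|Az-\beta|^2\big].$$

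*One step.* Write $v=v_{r-1}$, $z=z_r$, $q=q_r$ and $\hat v=v+q-z$. Expanding squares gives

$$\|v-y^*\|_\mu^2-\|\hat v-y^*\|_\mu^2=\|z-q\|_\mu^2+2\langle v-z,z-y^*\rangle_\mu+2\langle2z-v-q,q-y^*\rangle_\mu.\tag{3}$$

In the coordinates $\xi=\mu^{-1/2}z$, the gradient of $f(z)+\frac12\|z-v\|_\mu^2$ is $P(H\xi-g)$. By Lemma 3, the vector $v-z$ is therefore within $\kappa^{-2}$ of the gradient of $f$ at $z$, where both gradient and distance refer to $\langle\cdot,\cdot\rangle_\mu$. Moreover, $\|\xi\|\le\|PH\xi\|\le\kappa+1$, so (1) gives $\|z-y^*\|_\mu\le3\kappa$. By convexity,

$$2\langle v-z,z-y^*\rangle_\mu\ge2(f(z)-f(y^*))-1/k.$$

By the definition of $q$, the last term of (3) equals $(8/k)(D(q)-M)$.

Let $\gamma_r=\hat v-v_r$ be the clipped part. Wherever $\gamma_r$ is nonzero, $v_r-y^*$ has the same sign and absolute value at least $Nk$. Since $\mu_t\le N$,

$$\|\hat v-y^*\|_\mu^2\ge\|v_r-y^*\|_\mu^2+2k\,\mathbb E|\gamma_r|_1.$$

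*The whole phase.* Put $\Gamma=\sum_r\mathbb E|\gamma_r|_1$. Summing (3) over $r$ and using the convexity of $f$ and $D$ yields

$$\|v_k-y^*\|_\mu^2+2k\Gamma+2k\big(f(\bar z)-f(y^*)\big)+8D(\bar q)\le\|y^*\|_\mu^2+8M+1.\tag{4}$$

*Restoring positivity.* The updates telescope to $\bar q-\bar z=(v_k+\sum_r\gamma_r)/k$. Also,

$$X'=\frac{X+\bar z}2+\frac12(\bar q-\bar z-X)^++\frac1{Nk^2}.$$

Since $(u-X_t)^+\le u^2/(4X_t)\le u^2/(4\mu_t)$ for all real $u$,

$$\mathbb E\big|(\bar q-\bar z-X)^+\big|_1\le\frac{\|v_k\|_\mu^2}{4k^2}+\frac\Gamma k.$$

The convexity and the Lipschitz bound of $\Phi$ now give

$$2k^2\Delta(X')\le k^2\Delta(X)+k^2\Delta(\bar z)+\tfrac12\|v_k\|_\mu^2+2k\Gamma+4.\tag{5}$$

We bound two terms of (5). There are at most $N$ equations, $Ay^*=\beta$, and $|u|\le Nk^2u^2+1/(4Nk^2)$ for all real $u$. Hence
$$k^2\Delta(\bar z)\le2k(f(\bar z)-f(y^*))+\tfrac14.$$
Also, $\frac12\|v_k\|_\mu^2\le\|v_k-y^*\|_\mu^2+\|y^*\|_\mu^2$. Combining these bounds with (4) and (5), we obtain

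$$2k^2\Delta(X')+8D(\bar q)\le k^2\Delta(X)+2\|y^*\|_\mu^2+8M+6.$$

Finally, $X'\ge\bar q/2$ gives $D(X')\le2D(\bar q)$, and $0\le y^*\le a$ gives $\|y^*\|_\mu^2\le D(X)+M$. As $M\ge1$, we conclude that $2\Psi_k(X')\le\Psi_k(X)+16M$. ∎

**Lemma 5.** *The oracle of Algorithm 1 can be implemented with $\exp(O(\sqrt{d/\varepsilon}\,\Lambda+\Lambda^8))$ simulator calls per day. The implemented oracle is independent of the actual day and is $\zeta$-accurate in all rounds with probability at least $1-\varepsilon$.*

The labels (2) may have heavy tails, so this lemma needs more than plain sampling. We give the proof in Appendix A.

**Theorem 1.** *In every fractional Ad-Auctions market with bids in $[0,1]$ and at most $d$ bidders per item, expected revenue at least $\mathrm{ONL}-\varepsilon(V+1)$ can be obtained with either*

*(a) $O(\sqrt{d/\varepsilon}+\log^4(N/\varepsilon))$ rounds of feedback to an oracle of accuracy $(\varepsilon/N)^{O(1)}$, or*

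*(b) $\exp(O(\sqrt{d/\varepsilon}\,\Lambda+\Lambda^8))$ simulator calls.*

*Neither algorithm knows the market. In (a), the labels and decisions of a day take $\mathrm{poly}(N/\varepsilon)$ arithmetic operations and square roots.*

*Proof.* Initially $\Delta(a)\le2M$ and $D(a)\le M$, so $\Psi_{10}(a)\le202M$. Between phases, $k^2$ grows by a factor of at most $3/2$. By Lemmas 1 and 4, a potential $\Psi$ is followed by a potential of at most $\frac34\Psi+12M$. Thus $\Psi_k(X)\le202M$ throughout. At termination $k\ge K$, so

$$\Delta(X)\le\frac{202(4dV+1)}{K^2}\le\varepsilon(V+1).$$

Lemma 1 gives the revenue bound.

The length $k$ grows by a factor of at least $1.1$ per phase. Hence there are $O(\log K)$ calls to Factor and at most $11K$ calls to Solve, which proves (a).

For (b), run the algorithm with $\varepsilon/2$ and apply Lemma 5. The event that the oracle is inaccurate costs at most $\varepsilon\,\mathrm{ONL}/2\le\varepsilon V/2$. ∎

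## 3 An Algorithm with Feedback for Online Bounded Allocation

When supply greatly exceeds the budgets, $V$ can be much larger than $\mathrm{ONL}$. For Bounded Allocation, we can remove the surplus online.

**Algorithm.** Delete the buyers with zero budget and let $C=\lceil\log_2(4/\varepsilon)\rceil$. Run a virtual water-filling process, in which the *level* of buyer $i$ is its virtual spending divided by $B_i$. The value $b_j$ is poured continuously into the buyers of $S_j$ with the lowest level. Pouring stops when the item is exhausted or all these buyers have level $C$.

Let $b_j'$ be the amount poured. The *reduced market* has prices $b_j'$ and the same histories. Its prices are computable online, and selling a fraction of a reduced item amounts to selling a proportionally smaller fraction of the original item. We run the algorithm of Theorem 1 on the reduced market with parameter $\varepsilon/(2C)$.

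**Analysis.** Primes denote quantities of the reduced market.

**Lemma 6.** *We have $V'\le C\cdot\mathrm{ONL}$ and $\mathrm{ONL}'\ge(1-2^{1-C})\,\mathrm{ONL}$.*

*Proof.* The virtual allocation divided by $C$ is online and respects all budgets. This proves the first bound.

For $0\le l<C$, let *portion $l$* of an item be the part poured while the lowest level among its buyers lies in $[l,l+1)$. Portion $C$ is the discarded remainder. Put $\alpha_0=2^{1-C}$ and $\alpha_l=2^{l-C}$ for $1\le l\le C$. These numbers are nondecreasing, $\alpha_C=1$, and $\sum_{l'<l}\alpha_{l'}=\alpha_l$ for $l\ge1$.

Take an optimal online allocation $x^*$ that respects the budgets. For each $l<C$, sell an $\alpha_l$ fraction of portion $l$ as water-filling does, and sell the rest in the proportions $x^*_{ij}$. This is an online allocation for the reduced market.

Fix a day and a buyer $i$ who is interested in some item. Let $l$ be the largest index of a nonempty portion of such an item. Compared with $x^*$, the buyer loses at most an $\alpha_l$ fraction of its load. If $l=0$, this fraction is $2^{1-C}$. If $l\ge1$, the buyer reached level $l$, so the water-filling parts give it at least $B_i\sum_{l'<l}\alpha_{l'}=\alpha_lB_i$. This covers its loss. ∎

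**Theorem 2.** *In every fractional Bounded Allocation market with prices in $[0,1]$ and at most $d$ interested buyers per item, expected revenue at least $(1-\varepsilon)\mathrm{ONL}-\varepsilon$ can be obtained within either bound of Theorem 1, with $d$ replaced by $d\log(1/\varepsilon)$.*

*Proof.* By Theorem 1 and Lemma 6, the revenue is at least
$$(1-\varepsilon/2)\,\mathrm{ONL}-\frac{\varepsilon}{2C}(C\cdot\mathrm{ONL}+1)\ge(1-\varepsilon)\,\mathrm{ONL}-\varepsilon.\qquad∎$$

## 4 Lower Bounds

**Instance.** Fix $k\ge1$. Let $h$ be the smallest positive integer with $2^h\ge2(k+1)h$, and put $T=(k+1)h$. The day has $T$ *steps*, grouped into $k+1$ *blocks* of $h$ steps. Let $e(t)\in\{0,1\}^h$ be the unit vector with index $t$ modulo $h$. There are two kinds of buyers.

- *Hubs* $(t,v)$, for $0\le t\le T$ and $v\in\{0,1\}^h$. Hubs with $t\ge1$ have budget $2$. Hub $(0,0)$ has budget $1$, and the other hubs with $t=0$ have budget $0$.
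- *Ports* $(t,v,c)$, for $1\le t\le T$, $v\in\{0,1\}^h$ and $c\in\{0,1\}$. Each has budget $1$.

Step $t$ has a *signal* $s_t\in\{0,1\}$ and independent uniform *wiring bits* $w_t(v)$, one for each $v$. All prices are $1$. Every item of the step has two interested buyers, called its tail and its head.

1. First, for every $(v,c)$, an *entry item* arrives with tail $(t-1,v)$ and head $(t,v,c)$.
2. Then, for every $(v,c)$, an *exit item* arrives with tail $(t,v,c)$ and head $\big(t,\,v\oplus(c\oplus w_t(v))e(t)\big)$.

Define a path by $\sigma_0=0$ and

$$\sigma_t=\sigma_{t-1}\oplus\big(s_t\oplus w_t(\sigma_{t-1})\big)e(t).$$

After step $T$, a last item arrives in which only hub $(T,\sigma_T)$ is interested. In total there are $m=4\cdot2^hT+1=O(k^2\log^2(k+1))$ items.

We choose the signals in two ways. In the *feature market*, they are independent uniform bits, and $s_t$ is a feature of the first item of step $t$. In a *table market*, the records contain only bids, and $s_t$ is a fixed function of $w_1,\dots,w_{t-1}$. We draw the table of these functions uniformly at random. In both cases $N+\log|\Omega|=O(m)$.

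**Analysis.** The budget of every buyer equals the number of items of which it is the head, except that hub $(0,0)$ has one spare unit. An algorithm that knows $s_t$ at the start of step $t$ can move this unit along the path. It sells the two items at port $(t,\sigma_{t-1},s_t)$ to their tails and all other items of the step to their heads. The last item can then be sold as well. Hence $\mathrm{ONL}=V=m$.

For fixed wiring bits and a fixed starting hub, the $h$ signals of a block correspond bijectively to the endpoint of the path in that block. Uniform signals therefore make this endpoint uniform.

**Lemma 7.** *Suppose that $(s_1,\dots,s_h)$ is uniform conditionally on $w_1,\dots,w_h$ and on the decisions made in the first block. Then the expected revenue is at most $m-1/2$.*

*Proof.* Consider the Markov chain on $\{0,1\}^h$ that resamples coordinate $t$ modulo $h$ at time $t$. For $h\le t\le T$, let $\psi_t(\delta)$ be the probability that the chain, started from $\delta$ at time $t$, is at $0$ at some time in $[t,T]$. Then $\psi_t(0)=1$, and for $\delta\ne0$ and $t>h$,

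$$\psi_{t-1}(\delta)=\tfrac12\big(\psi_t(\delta)+\psi_t(\delta\oplus e(t))\big).\tag{6}$$

The uniform distribution is stationary. By a union bound, the average $\bar\psi$ of $\psi_h$ is at most $T/2^h\le1/2$.

Assign dual prices $p_i\in[0,1]$ to the buyers. A hub $(t,v)$ with $t\ge h$ has price $\psi_t(v\oplus\sigma_t)$. A port with $t>h$ has the price of the head of its exit item. Every other buyer has price $\bar\psi$. On every day, the revenue is at most $\sum_iB_ip_i+\sum_j\sum_{i\in S_j}x_{ij}(1-p_i)$.

We have $\sum_iB_ip_i=\bar\psi+\sum_{j<m}p_{\mathrm{head}(j)}$, and the buyer of the last item has price $1$. Let $x_j$ be the fraction of item $j$ sold to its tail. The revenue is then at most

$$m-1+\bar\psi+\sum_{j<m}x_j\big(p_{\mathrm{head}(j)}-p_{\mathrm{tail}(j)}\big).$$

It remains to show that each summand has nonpositive expectation. The two prices can differ in only two cases.

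*An exit item of step $h$.* By assumption, $\sigma_h$ is uniform given $x_j$ and $w_1,\dots,w_h$. The head price thus has conditional mean $\bar\psi$, which is the tail price.

*An entry item of a step $t>h$, with tail $(t-1,v)$.* If $v=\sigma_{t-1}$, the tail price is $1$. Otherwise, $w_t(v)$ is uniform given $x_j$, $\sigma_{t-1}$ and $\sigma_t$. By (6), the conditional mean of the head price equals the tail price. ∎

**Lemma 8.** *In the feature market, every algorithm with at most $k$ rounds of feedback to the exact oracle has expected revenue at most $m-1/2$.*

*Proof.* Fix the random choices of the algorithm. Let $\mathcal G_l$ be generated by all wiring bits, the endpoint $\sigma_{lh}$, and the signals of the blocks after $l$. Then $\mathcal G_l\subseteq\mathcal G_{l-1}$, and all bids are $\mathcal G_{k+1}$-measurable. Consider the prediction of a $\mathcal G_l$-measurable label, where $l\ge2$.

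At an item in block $l$ or later, view the label as a function of $\sigma_{(l-1)h}$, the wiring bits, and the signals from block $l$ onward. The prediction averages this function over the unrevealed bits. It is therefore $\mathcal G_{l-1}$-measurable.

At an item before block $l$, the signals of block $l$ are unrevealed. Averaging over them makes $\sigma_{lh}$ uniform, whatever the other bits are. The prediction therefore depends only on the wiring bits revealed so far.

By induction, the labels of round $r$ are $\mathcal G_{k+2-r}$-measurable. For $r\le k$, this index is at least $2$. Thus all predictions and decisions in the first block are functions of $w_1,\dots,w_h$, and Lemma 7 applies. ∎

**Lemma 9.** *For every algorithm making fewer than $2^k$ simulator calls, there is a table market in which its expected revenue is at most $m-1/2$.*

*Proof.* Form a tree whose nodes at depth $l$ are the possible wirings of the first $l$ blocks. The *value* of such a node is the corresponding endpoint $\sigma_{lh}$. Each internal node has its own independent part of the table, which gives the signals of the next block. Given the value of a node, the value of any one child is uniform. A simulator call can be answered by drawing the missing wiring bits and reading the value of one leaf.

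Fix a set $Q$ of fewer than $2^k$ leaves, with prescribed values. Call a leaf *open* if it belongs to $Q$. Call an internal node open if at least two of its children are open. A node at depth one has height $k$, so it cannot be open.

Let $\lambda_u(\sigma)$ be the probability that the leaves of $Q$ below $u$ take their prescribed values when the path starts from $\sigma$ at $u$. For an internal node,

$$\lambda_u(\sigma)=\mathbb E\prod_{u'\text{ child of }u}\lambda_{u'}\big(\text{value of }u'\big).$$

We claim that $\lambda_u$ is constant whenever $u$ is not open. This is clear for leaves. For an internal node, induction shows that all factors but at most one are constant. The remaining factor is evaluated at a uniform value, which proves the claim. In particular, the probability of the prescribed values does not depend on the root's part of the table.

Now fix the actual wiring and the random choices of both the algorithm and the simulator. Any sequence of answers received during the first block determines its set $Q$ of queried leaves. Its probability therefore does not depend on the root's part of the table. This part remains uniform given the answers, so the assumption of Lemma 7 holds. The revenue bound thus holds on average over the table, and hence for some table. ∎

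**Theorem 3.** *For all sufficiently small $\varepsilon$, consider Bounded Allocation markets with $d=2$, unit prices and $N+\log|\Omega|=O(1/\varepsilon)$. Achieving the revenue guarantee of Theorem 1 or Theorem 2 on all such markets requires*

$$\Omega\!\left(\frac{1}{\sqrt\varepsilon\,\log(1/\varepsilon)}\right)\text{ rounds of feedback,}\qquad\text{or}\qquad\exp\!\left(\Omega\!\left(\frac{1}{\sqrt\varepsilon\,\log(1/\varepsilon)}\right)\right)\text{ simulator calls,}$$

*in the respective models. This holds for randomized algorithms with unlimited computation, arbitrary labels and an exact oracle.*

*Proof.* Choose the largest $k$ for which $\varepsilon(m+1)<1/2$. Then $k=\Omega(\varepsilon^{-1/2}/\log(1/\varepsilon))$. Both guarantees equal $m-\varepsilon(m+1)>m-1/2$ on our markets. The claim follows from Lemmas 8 and 9. ∎

## 5 Conclusion

With a sufficiently accurate oracle, feedback brings a fractional allocation algorithm arbitrarily close to the best online algorithm under any correlations. For fixed $d\ge2$ and markets of size polynomial in $1/\varepsilon$, the required number of rounds is $\varepsilon^{-1/2}$ up to logarithmic factors, and so is the logarithm of the required number of simulator calls.

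Several questions remain. We do not determine the optimal dependence on $d$, or whether the dependence on the instance size can be removed at this rate. For general bids, our loss is measured against $V$ rather than $\mathrm{ONL}$. Finally, Theorem 1(a) assumes accuracy at every history. It would be useful to know whether a small mean squared error suffices.

## Appendix A: Implementing the Oracle with a Simulator

*Proof of Lemma 5.* Suppose that all earlier predictions are $\zeta$-accurate at all histories. For each coordinate of the next prediction, we construct an unbiased estimator whose variance and expected number of calls are at most $G$. Here $G=e^{O(\Lambda)}$ for a round of Solve, and $G=e^{O(\Lambda^4)}$ for a Newton round. The cost of evaluating earlier predictions is counted at the end.

*Rounds of Solve.* Let $R$ be the current factor, $L=R^{-1}$, and $e_t$ the $t$-th unit vector. Applying $\|L\|\le\sqrt2$ to $\mathbf 1_Fe_t$ for each $F\in\mathcal F_t$ gives

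$$\mathbb E\big[|Le_t|^2\mid\mathcal F_t\big]\le2,\qquad\text{and hence}\qquad|R_{tt}|\ge1/\sqrt2.\tag{7}$$

The label $(L^\top g)_t$ thus has conditional second moment at most $2\kappa^2$. Its value on one simulated day is the required estimator.

*Size of the factors.* Let $\rho\ge1$ bound the absolute entries of $R$. Let $\Pi_t$ project onto the first $t$ coordinates, and define the causal matrix

$$U_t=L\Pi_tR=\Pi_t-\sum_{u>t}(Le_u)(e_u^\top R\Pi_t).$$

By (7),

$$\mathbb E\big[\|U_t\|_F^2\mid\mathcal F_t\big]\le9N^4\rho^2.\tag{8}$$

The label (2) can be written as

$$Y_{ts}=(Le_t)^\top HU_te_s+\tfrac12\big(1-(Le_t)^\top HLe_t\big)R_{ts}.\tag{9}$$

By (7), (8) and the Cauchy–Schwarz inequality, the entries of the next factor are at most $7\kappa N^2\rho$ in absolute value. Each call to Factor starts from $R=I$ and has $O(\Lambda^3)$ rounds. We may therefore take $\rho=e^{O(\Lambda^4)}$ throughout.

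*Newton rounds.* Fix $t$. For $u\ge t$, let $\varphi_u=\|\Pi_uU_t\|_F^2$. This quantity is $\mathcal F_u$-measurable and nondecreasing in $u$, and $\varphi_t=t$. With $J=\lceil9\kappa N^4\rho^2\rceil$, we have

$$\mathbb E[\varphi_N\mid\mathcal F_u]\le J\varphi_u,\qquad\varphi_{u+1}\le J\varphi_u,\qquad|Y_{ts}|\le J\varphi_N.\tag{10}$$

The first bound follows from $U_t=U_u\Pi_uU_t$ and (8). For the second, row $u+1$ of $RU_t=\Pi_tR$ vanishes. Hence row $u+1$ of $U_t$ is a combination of its earlier rows, with coefficients at most $\sqrt2\rho$ in absolute value. The third follows from (9) and $Le_t=U_te_t/R_{tt}$.

Start one particle at the given history, at index $t$. A particle at index $u<N$ draws $J$ independent extensions to index $u+1$. It keeps each one with probability $\varphi_{u+1}/(J\varphi_u)$, which is at most $1$ by (10). By induction, for every $\mathcal F_u$-measurable $\chi$,

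$$\mathbb E\sum_{\text{particles at }u}\chi=\frac{\mathbb E[\chi\varphi_u\mid\mathcal F_t]}{\varphi_t}.$$

Consequently, $\varphi_t\sum_{\text{particles at }N}Y_{ts}/\varphi_N$ is an unbiased estimator of $\mathbb E[Y_{ts}\mid\mathcal F_t]$. Its absolute value is at most $NJZ$, where $Z$ is the number of final particles.

By (10), each generation has expected size at most $J$, and each particle has at most $J$ final descendants in expectation. Counting pairs of final particles by their last common ancestor gives $\mathbb EZ^2\le J+NJ^3$. The expected number of calls is at most $NJ^2$. Both the variance and the expected cost are therefore $e^{O(\Lambda^4)}$.

*Combining the rounds.* Average $\lceil10G/\zeta^2\rceil$ independent estimates. Abort the average and return zero if its number of calls exceeds ten times the bound on its expectation. By the inequalities of Chebyshev and Markov, the result is $\zeta$-accurate with probability at least $4/5$. Take the median of $O(\log|\Omega|+\Lambda)$ such averages.

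For the analysis, imagine that these medians are drawn at every history, round by round, independently of the actual day. Each round has at most $N^2|\Omega|$ of them. A union bound over the first inaccurate round shows that all are accurate with probability at least $1-\varepsilon$. If an inaccurate prediction makes a computation undefined, the algorithm stops selling.

The implementation draws a median only when it is needed, and stores it. Let $C_r$ bound the calls needed to evaluate the first $r$ rounds along one day. Suppose that a median of round $r$ makes at most $G_r$ calls of its own. Each of these calls requires the earlier predictions along one simulated day, so

$$1+C_r\le(1+N^2G_r)(1+C_{r-1}).$$

There are $O(\sqrt{d/\varepsilon})$ rounds of Solve, with $G_r=e^{O(\Lambda)}$, and $O(\Lambda^4)$ Newton rounds, with $G_r=e^{O(\Lambda^4)}$. Multiplying these bounds proves the lemma. ∎
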